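\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bz}{\mathbf z}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Minimax Theorem for Recursive Control with Model Uncertainty:\\ A Necessary and Sufficient Condition on Quadratic Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We ask when a robust recursive control problem has the same value as the Bayesian problem for a least favourable prior, although the controller cannot randomize and the problem is not convex. The system is a partially observed forward-backward equation with regime switching, bounded terminal data and a compact set of at least two models. Its generator has at most quadratic growth and satisfies the usual local Lipschitz and comparison conditions. The quadratic part $g$ of the generator in the observed noise, at the initial point, is assumed not to depend on the control.

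We give a necessary and sufficient condition, on $g$ and on the increasing function $\Lambda$ applied to the recursive cost, for the minimax identity to hold in all such problems. If infinitely many models share $g$ and $\Lambda$, the condition is $\Lambda''/\Lambda'\ge\kappa(g)$, where $\kappa(g)$ is a lower Banach mean of $(g(z)+g(-z))/|z|^2$ at infinity. Whether or not it holds, every optimal control is globally Bayes optimal for an explicit exponential modification of the cost. For a scalar observation, finitely many models and homogeneous quadratic parts, we determine all possible risk sets. In an application to entropic risk with hedging in a cone, the minimax identity holds for all investment problems exactly when the cone contains a line.

\medskip
\noindent{\bf Key words:} model uncertainty, minimax theorem, least favourable prior, quadratic BSDE, partial information, regime switching.

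\medskip
\noindent{\bf AMS subject classifications.} 93E20, 60H10, 49K35, 62C20.

\section{Introduction}

Fix $T>0$. On a complete probability space, take a hidden finite-dimensional Brownian motion $W$ and an observed $m$-dimensional Brownian motion $G$, $m\ge1$. Take also Poisson processes $N_{ij}$ with rates $\lambda_{ij}>0$, indexed by some pairs $i\ne j$ from a finite set of regimes. All these processes are independent. The chain $\alpha$ starts at $i_0$, and moves to $j$ whenever it is at $i$ and $N_{ij}$ jumps. Put $M_{ij}(t)=N_{ij}(t)-\lambda_{ij}t$ and $K\bullet dM=\sum K_{ij}\,dM_{ij}$. Let $(\mathcal F_t)$ be the augmented filtration of all the noises, and $(\mathcal G_t)$ that of $G$.

A \emph{control} is a $(\mathcal G_t)$-predictable process with values in a nonempty measurable space $U$. The unknown model $\theta$ lies in a compact metric space $(\Theta,d)$, and $\cQ$ is a nonempty, convex, weakly compact set of probability measures on $\Theta$. For each $\theta$ and each control $v$, consider
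\begin{equation}\label{system}
\left\{\begin{aligned}
dX&=b_\theta\,dt+\sigma_\theta\,dW+\bar\sigma_\theta\,dG+\beta_\theta\bullet dM,\qquad dR=R\,h_\theta\cdot dG,\\
-dY&=f_\theta(t,X,Y,Z,\bar Z,K,v,\alpha(t-))\,dt-Z\cdot dW-\bar Z\cdot dG-K\bullet dM,\\
X(0)&=x_0,\qquad R(0)=1,\qquad Y(T)=\Phi_\theta(X(T),\alpha(T)).
\end{aligned}\right.
\end{equation}
Here $X$ is finite-dimensional, $Y$ is scalar, and the forward coefficients are evaluated at $(t,X(t-),v(t),\alpha(t-))$. Under the measure $R(T)\,d\PP$ the observation has drift $h_\theta$. This is the model of Hao, Wen and Xiong \cite{HWX}, written under the reference probability. The cost in model $\theta$ and the robust cost are
\[
J_\theta(v)=\Pi_\theta(v)+\Lambda_\theta(Y^v_\theta(0)),\qquad J(v)=\sup_{Q\in\cQ}\int_\Theta J_\theta(v)\,Q(d\theta),
\]
where $\Pi_\theta(v)=\E[R^v_\theta(T)\Psi_\theta(X^v_\theta(T))]$. Write $\cQ^v$ for the set of priors that attain $J(v)$, and set
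\[
\overline V=\inf_vJ(v),\qquad \underline V=\sup_{Q\in\cQ}\,\inf_v\int_\Theta J_\theta(v)\,Q(d\theta).
\]
Always $\underline V\le\overline V$. A prior attaining $\underline V$ is called \emph{least favourable}.

\medskip
\noindent{\bf Problem.} For which $f$ and $\Lambda$ does $\overline V=\underline V$ hold, whatever the state equation, the terminal costs, the control domain and the set of priors?

\subsection{Motivation}

The maximum principles of \cite{HW,HWX} attach to an optimal control $\hat v$ a prior $\overline Q\in\cQ^{\hat v}$ for which $\hat v$ satisfies a first-order condition. To solve the robust problem by solving a Bayesian one, we need $\hat v$ to minimize the $\overline Q$-averaged cost. This can fail badly.

\begin{example}\label{ex}
Let $m=1$, $\Theta=\{+,-\}$ and $U=[-1,1]$, and let $\cQ$ contain all priors. Take $X(T)=T^{-1}\int_0^Tv\,dt$, $\Psi=0$, $\Lambda(y)=y$, and $\Phi_\pm(x)=\log(1\pm x/2)$ for $|x|\le1$. For $f=\bar z^2/2$,
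\[
J_\pm(v)=\log\big(1\pm\tfrac12\E X(T)\big).
\]
So $\hat v=0$ is optimal, and the first-order condition selects the uniform prior. The Bayes cost for this prior is $\frac12\log(1-\frac14(\E X(T))^2)$, which $\hat v$ \emph{maximizes}. Also $\underline V<0=\overline V$.

Growth alone does not explain the gap. By Theorem \ref{index} below, the generator $\bar z|\bar z|/2$ produces no gap, here or in any other problem of our class with $\Lambda(y)=y$.
\end{example}

\subsection{Literature Review}

Least favourable priors go back to Wald \cite{Wald}, and the use of atomless observations in place of randomization to Dvoretzky, Wald and Wolfowitz \cite{DWW}. For recursive costs, Hu and Wang \cite{HW} obtained a worst-case prior by applying Sion's theorem to the linearized cost on a convex control domain. Partial information and regime switching were added in \cite{HWX}, and quadratic generators were considered in \cite{HWZ}. Global optimality is obtained in \cite{HW,HWX} under further convexity assumptions. Delarue and Lavigne \cite{DL} apply Sion's theorem in robust mean field control. Carruth, Eggl, Fefferman and Rowley \cite{CEFR} reduce a scalar minimax regret problem to a Bayesian one, assuming regularity of a Bellman equation.

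The closest results are those of Pfeiffer \cite{Pf}, who showed that the reachable laws of a controlled diffusion have convex closure, and of \.I\c{s}eri and Zhang \cite{IZ}, who showed that the set value of a controlled Lipschitz BSDE is convex. The idea of drawing a lottery from the noise on a short initial interval is thus known, and the positive part of our theorem for Lipschitz generators is a consequence of that idea. The exponential transformation of the generator $\gamma|z|^2/2$ is also standard \cite{Kob}.

For a general quadratic generator, a fast lottery has a price that need not vanish with its duration, and that price depends on how the lottery is drawn. Our task is to decide when one lottery is cheap enough in all models at once. The geometric picture is related to Darling's $\Gamma$-martingales \cite{Dar}, and the mean that appears is a version of that of Lorentz \cite{Lor}.

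\subsection{The Contribution of This Paper}

All results are under Assumptions \ref{A1} and \ref{A2} below. Unlike \cite{HWX}, we require compact $\Theta$, bounds uniform in the control, bounded terminal data, increasing $C^2$ functions $\Lambda_\theta$, and the comparison condition for jumps. We allow quadratic generators, any control domain, and nonconvex, nondifferentiable coefficients.

Let $g_\theta(\bar z)$ be the generator at the initial point with $y,z,k$ set to zero, up to an error $o(|\bar z|^2)$. It is assumed not to depend on the control. Put $r_\theta=\Lambda_\theta''/\Lambda_\theta'$.

\medskip
\noindent{\bf Condition (C).} For all $N\ge1$, distinct $\theta_1,\dots,\theta_N\in\Theta$, weights $\rho_l>0$ and numbers $\xi_l,y_l\in\R$,
\[
\liminf_{z\in\R^m,\ |z|\to\infty}\ \sum_{l=1}^N\rho_l\,\frac{2g_{\theta_l}(\xi_lz)}{|z|^2}\ \le\ \sum_{l=1}^N\rho_l\,r_{\theta_l}(y_l)\,\xi_l^2 .
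\]

\begin{itemize}
\item[(i)] With at least two models, $\overline V=\underline V$ holds for every problem with the given $(g,\Lambda)$ if and only if (C) holds (Theorem \ref{main}). Under (C), the optimal controls are exactly those that form a saddle point with a least favourable prior.
\item[(ii)] If infinitely many models share $g$ and $\Lambda$, then (C) means $\Lambda''/\Lambda'\ge\kappa(g)$, where
\begin{equation}\label{kappa}
\kappa(g)=\lim_{\ell\to\infty}\ \liminf_{|z|\to\infty}\ \frac1\ell\int_0^\ell\frac{g(e^sz)+g(-e^sz)}{e^{2s}|z|^2}\,ds
\end{equation}
(Theorem \ref{index}). For $\Lambda(y)=y$, the same number bounds the duality gap (Corollary \ref{gap}).
\item[(iii)] Even if (C) fails, an optimal control satisfies a global variational inequality with a single worst-case prior (Theorem \ref{global}).
\item[(iv)] For $m=1$, finite $\Theta$ and $g_\theta$ positively homogeneous of degree two, the possible risk sets are characterized by stability under an explicit, generally noncommutative, midpoint operation (Theorem \ref{sets}).
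\end{itemize}

Section 2 collects the BSDE estimates and Section 3 constructs the lottery. The main results are proved in Section 4 and applied in Section 5. Section 6 concludes.

\section{Preliminaries}

Write $\bz=(z,\bar z)$ and $B=(W,G)$, and let $\|\cdot\|_q$ be the $L^q(\PP)$ norm. Let $\|\bZ\|^2_{\rm BMO}$ be the least uniform bound for $\E[\int_t^T|\bZ|^2ds\mid\mathcal F_t]$ over stopping times $t$. We use two facts from \cite{Kaz}:
\begin{itemize}
\item the energy inequality $\E(\int_0^T|\bZ|^2dt)^n\le n!\,\|\bZ\|_{\rm BMO}^{2n}$;
\item the reverse H\"older inequality: the stochastic exponential of $\int\bZ\cdot dB$ is a martingale bounded in some $L^{q}$, $q>1$, with exponent and bound depending only on a bound for $\|\bZ\|_{\rm BMO}$.
\end{itemize}

\begin{assumption}\label{A1}
All coefficients are measurable, and for some $L\ge1$ the following hold, uniformly in the suppressed variables $(t,v,i)$.
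\begin{itemize}
\item[(i)] The functions $b,\sigma,\bar\sigma,\beta,h$ are $L$-Lipschitz in $(\theta,x)$ and bounded by $L$ at $x=0$. The functions $h,\Phi,\Psi$ are bounded by $L$, and $\Phi,\Psi$ are continuous in $(\theta,x)$.
\item[(ii)] We have $|f_\theta(x,0,0,0)|\le L$ and
\begin{align*}
|f_\theta(x,y,\bz,k)-f_\theta(x,y',\bz',k)|&\le L|y-y'|+L(1+|\bz|+|\bz'|)|\bz-\bz'|,\\
|f_\theta(x,y,\bz,k)-f_{\theta'}(x',y,\bz,k)|&\le L(1+|y|+|\bz|^2+|k|)\big(d(\theta,\theta')+|x-x'|\wedge1\big).
\end{align*}
The difference quotients of $f$ in $k_{ij}$ lie in $[-(1-1/L)\lambda_{ij},L\lambda_{ij}]$.
\item[(iii)] Each $\Lambda_\theta$ is in $C^2(\R)$, $\Lambda_\theta'>0$, and $\Lambda,\Lambda'$ are continuous in $(\theta,y)$. Such a family is called a \emph{scale}.
\end{itemize}
\end{assumption}

\begin{assumption}\label{A2}
There are functions $g_\theta:\R^m\to\R$, vanishing at $0$ and satisfying the bounds of Assumption \ref{A1}(ii), with the following property. For every $\theta$ and $\eps>0$ there is $C_\eps>0$ such that
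\[
|f_\theta(t,x_0,0,0,\bar z,0,v,i_0)-g_\theta(\bar z)|\le\eps|\bar z|^2+C_\eps\qquad(t\le1/C_\eps,\ v\in U,\ \bar z\in\R^m).
\]
We call $g=(g_\theta)$ the \emph{principal part} of $f$.
\end{assumption}

A generator that depends only on $(\theta,y,\bz,k)$ always has a principal part. Lipschitz generators have $g=0$, and then (C) says that every $\Lambda_\theta$ is convex.

The next lemma is the case of a finite L\'evy measure in the existence, uniqueness and a priori results of Fujii and Takahashi \cite{FT}. Without jumps it goes back to Kobylanski \cite{Kob}.

\begin{lemma}\label{wp}
Under Assumption \ref{A1}, the backward equation in \eqref{system}, with any bounded $\mathcal F_T$-measurable terminal value, has a unique solution with $Y,K$ bounded and $\|\bZ\|_{\rm BMO}<\infty$. These norms are bounded in terms of $L$, $T$, the rates $\lambda_{ij}$ and the bound on the terminal value.
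\end{lemma}

\begin{lemma}\label{stab}
Let $(Y,\bZ,K)$ be such a solution. Suppose that $-dY'=F\,dt-\bZ'\cdot dB-K'\bullet dM$ on $[s,\tau]\subset[0,T]$, with $Y',K'$ bounded and $\|\bZ'\|_{\rm BMO}\le C_0$. Put $\Delta=f_\theta(t,X,Y',\bZ',K',v,\alpha(t-))-F$. Then, for either sign,
\[
\E\big(\pm(Y-Y')(s)\big)^+\le C\Big\|\big(\pm(Y-Y')(\tau)\big)^++\int_s^\tau(\pm\Delta)^+dt\Big\|_q .
\]
The constants $C,q<\infty$ depend only on $C_0$ and the data in Lemma \ref{wp}.
\end{lemma}

\begin{proof}
Write $f(Y,\bZ,K)-f(Y',\bZ',K')$ as
\[
c_0(Y-Y')+c_1\cdot(\bZ-\bZ')+\sum\lambda_{ij}c_{ij}(K_{ij}-K'_{ij}),
\]
with $|c_0|\le L$, $|c_1|\le L(1+|\bZ|+|\bZ'|)$ and $-1<c_{ij}\le L$. Let $\Gamma(s)=1$ and $d\Gamma=\Gamma_-(c_0\,dt+c_1\cdot dB+c\bullet dM)$. Then $\Gamma(Y-Y')+\int_s^\cdot\Gamma\Delta\,dt$ is a local martingale.

The process $\Gamma$ is positive. It is the product of a bounded factor, the exponential of a BMO martingale, and a jump exponential whose supremum has all moments. The reverse H\"older, Doob and H\"older inequalities give $\|\sup\Gamma\|_{q'}\le C$ for some $q'>1$. Localize, take conditional expectations and then positive parts, and apply H\"older's inequality with $q$ conjugate to $q'$.
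\end{proof}

\begin{lemma}\label{cont}
Under Assumption \ref{A1}, the functions $\theta\mapsto Y^v_\theta(0)$ and $\theta\mapsto\Pi_\theta(v)$ are bounded and equicontinuous, uniformly in $v$. If the controls $v^\tau$ agree with $v$ after time $\tau$, then, for each $\theta$ and as $\tau\downarrow0$,
\[
Y_\theta^{v^\tau}(\tau)\to Y^v_\theta(0),\qquad \E\big[R_\theta^{v^\tau}(T)\Psi_\theta(X_\theta^{v^\tau}(T))\mid\mathcal F_\tau\big]\to\Pi_\theta(v)\qquad\text{in }L^1 .
\]
\end{lemma}

\begin{proof}
Standard SDE estimates bound the moments of $(X,R)$. They also show that $\sup_t|(X,R)^v_\theta-(X,R)^v_{\theta'}|\to0$ in $L^2$ as $d(\theta,\theta')\to0$, uniformly in $v$. This proves the first claim for $\Pi$. Apply Lemma \ref{stab} with $Y'=Y^v_{\theta'}$. The terminal error is bounded and tends to zero in probability, uniformly in $v$. Moreover,
\[
\int_0^T|\Delta|\,dt\le C\Big(1+\int_0^T|\bZ'|^2dt\Big)\Big(d(\theta,\theta')+\sup_t|X^v_\theta-X^v_{\theta'}|\wedge1\Big),
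\]
which tends to zero in every $L^q$ by the energy inequality. This proves the first claim for $Y$.

Likewise $\sup_t|(X,R)^{v^\tau}-(X,R)^v|\to0$ in $L^2$, and the same argument on $[\tau,T]$ gives $\E|Y^{v^\tau}(\tau)-Y^v(\tau)|\to0$. The stated limits follow because $Y^v$ is right-continuous and $\mathcal F_{0+}$ is trivial.
\end{proof}

\section{Lotteries Drawn from the Observation}

From now on Assumptions \ref{A1} and \ref{A2} are in force. To choose between two controls, we drive a martingale in $[0,1]$ to an endpoint in a very short time. No single volatility need be cheap in every model, so we alternate rapidly among several large ones.

\begin{lemma}\label{lottery}
Let $\Theta'\subset\Theta$ be finite and let $v^0,v^1$ be controls. For $\theta\in\Theta'$, let $w_\theta\in C^2([0,1])$ satisfy $w_\theta(0)=Y^{v^0}_\theta(0)$ and $w_\theta(1)=Y^{v^1}_\theta(0)$. Put
\[
e_\theta(p,z)=\tfrac12w_\theta''(p)+|z|^{-2}g_\theta(w_\theta'(p)z),
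\]
and suppose that
\begin{equation}\label{curve}
\liminf_{|z|\to\infty}\sum_{\theta\in\Theta'}\rho_\theta\,e_\theta(p,z)\le0\qquad\text{for all }p\in[0,1],\ \rho\in[0,\infty)^{\Theta'} .
\end{equation}
Then, for $p_0\in(0,1)$ and $\eps>0$, there is a control $v$, equal to $v^0$ outside an event of probability at most $p_0$, such that for all $\theta\in\Theta'$,
\[
Y^v_\theta(0)\le w_\theta(p_0)+\eps,\qquad |\Pi_\theta(v)-(1-p_0)\Pi_\theta(v^0)-p_0\Pi_\theta(v^1)|\le\eps .
\]
\end{lemma}

\begin{proof}
We use three parameters: $H\ge1$, an integer $n\ge1$, and $0<\tau<1\wedge T$. Constants $C$ do not depend on them.

\emph{Step 1 (Mixing volatilities).} On $|z|\ge1$ the functions $e_\theta$ are bounded and have a common bounded modulus of continuity $\omega$ in $p$. For each $p$ there is a finitely supported probability $\nu_p$ on $\{|z|^2\ge H/\tau\}$ with
\begin{equation}\label{mix}
\int e_\theta(p,z)\,\nu_p(dz)<1/n\qquad(\theta\in\Theta').
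\end{equation}
Otherwise the convex hull of the vectors $(e_\theta(p,z))_\theta$, $|z|^2\ge H/\tau$, would miss $(-\infty,1/n)^{\Theta'}$. Separation would give a probability vector $\rho$ with $\sum\rho_\theta e_\theta(p,z)\ge1/n$ for all these $z$, contrary to \eqref{curve}.

\emph{Step 2 (The martingale).} Divide $[0,\tau]$ into $n$ equal rounds, and define $p(t)=p_0+\int_0^t\zeta\cdot dG$ recursively. At the start of a round put $\bar p=\lfloor np(t)\rfloor/n$, and write $\nu_{\bar p}=\sum_js_j\delta_{z_j}$. Let $\zeta$ take the values $z_j$ in succession, each for the time $s_jH/(n|z_j|^2)$. These times add up to at most $\tau/n$. Set $\zeta=0$ for the rest of the round, and also forever after $p$ hits $\{0,1\}$.

The process $\zeta$ is $(\mathcal G_t)$-predictable, and $\|\zeta\|_{\rm BMO}\le1$ because $0\le p\le1$. Each round completed before absorption adds $H/n$ to $\langle p\rangle$. Since $\E\langle p\rangle(\tau)\le1$ and $\E p(\tau)=p_0$, the event $A=\{p(\tau)=1\}$ satisfies
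\begin{equation}\label{absorb}
\PP(0<p(\tau)<1)\le1/H,\qquad p_0-1/H\le\PP(A)\le p_0 .
\end{equation}

Let $D_\theta(t)=\int_0^te_\theta(p,\zeta)|\zeta|^2ds$, the integrand being zero where $\zeta=0$. Then $|D_\theta|\le CH$. Let $O_n$ be the largest oscillation of $p$ within a round. The Burkholder--Davis--Gundy inequality gives $\E O_n^4\le CH^2/n$. Use \eqref{mix} on the completed rounds, and the bound on $e_\theta$ on the round interrupted by absorption. This yields
\[
D_\theta(\tau)\le H\big(1/n+\omega(O_n+1/n)\big)+CH/n .
\]
Thus, for fixed $H$ and $q$,
\begin{equation}\label{D}
\lim_{n\to\infty}\ \sup_\tau\|D_\theta(\tau)^+\|_q=0 .
\end{equation}

\emph{Step 3 (The control).} Let $v^{1,\tau}$ equal $v^0$ on $[0,\tau]$ and $v^1$ afterwards. Let $v$ equal $v^{1,\tau}$ on $A$ and $v^0$ on $A^c$. This is a control, since $A\in\mathcal G_\tau$. By uniqueness, its solution of \eqref{system} on $[\tau,T]$ is that of $v^{1,\tau}$ on $A$ and that of $v^0$ on $A^c$. Lemma \ref{cont}, \eqref{absorb} and the boundedness of $Y$ give, for fixed $H$ and $n$,
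\begin{align}
\limsup_{\tau\downarrow0}|\Pi_\theta(v)-(1-p_0)\Pi_\theta(v^0)-p_0\Pi_\theta(v^1)|&\le C/H,\label{Pi}\\
\limsup_{\tau\downarrow0}\|Y^v_\theta(\tau)-w_\theta(p(\tau))\|_q&\le CH^{-1/q}.\label{end}
\end{align}

\emph{Step 4 (The price of the lottery).} Put $Y'=w_\theta(p)-D_\theta$ and $\bar Z'=w_\theta'(p)\zeta$. By It\^o's formula,
\[
-dY'=g_\theta(\bar Z')\,dt-\bar Z'\cdot dG,\qquad Y'(0)=w_\theta(p_0).
\]
The BMO norm of $\bar Z'$ is at most $\max|w_\theta'|$. So Lemma \ref{stab} applies on $[0,\tau]$ with $C,q$ independent of $H,n,\tau$, and
\begin{equation}\label{price}
Y^v_\theta(0)-w_\theta(p_0)\le C\Big(\|Y^v_\theta(\tau)-w_\theta(p(\tau))\|_q+\|D_\theta(\tau)^+\|_q+\Big\|\int_0^\tau|\Delta|\,dt\Big\|_q\Big).
\end{equation}
Let $\chi_\tau=\sup_{t\le\tau}|X(t)-x_0|\wedge1+\mathbf 1_{\{\alpha\text{ jumps by time }\tau\}}$, which tends to zero in $L^q$. For every $\eps'>0$ and all small $\tau$, the assumptions give
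\[
|\Delta|\le\eps'|\bar Z'|^2+C_{\eps'}+L|Y'|+C(1+|\bar Z'|^2)\chi_\tau .
\]
Since $|Y'|+\int_0^\tau|\bar Z'|^2dt\le CH$, the last norm in \eqref{price} tends to zero as $\tau\downarrow0$. Now use \eqref{D}--\eqref{end}, choosing first $H$ large, then $n$ large, and finally $\tau$ small.
\end{proof}

\begin{proposition}\label{convex}
Let $\tilde\Lambda$ be any scale such that $(g,\tilde\Lambda)$ satisfies \textup{(C)}. Given controls $v^0,\dots,v^k$, positive weights $s_j$ with sum $1$, and $\eps>0$, there is a control $v$ such that for all $\theta\in\Theta$,
\[
\Pi_\theta(v)\le\sum_js_j\Pi_\theta(v^j)+\eps,\qquad
\tilde\Lambda_\theta(Y^v_\theta(0))\le\sum_js_j\tilde\Lambda_\theta(Y^{v^j}_\theta(0))+\eps .
\]
If $k=1$, one can take $v=v^0$ outside an event of probability at most $s_1$.
\end{proposition}

\begin{proof}
By induction we may take $k=1$. By Lemma \ref{cont} it suffices to treat a sufficiently fine finite net $\Theta'$. Define $w_\theta$ by
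\[
\tilde\Lambda_\theta(w_\theta(p))=(1-p)\tilde\Lambda_\theta(Y^{v^0}_\theta(0))+p\,\tilde\Lambda_\theta(Y^{v^1}_\theta(0)).
\]
Then $w_\theta''=-(\tilde\Lambda_\theta''/\tilde\Lambda_\theta')(w_\theta)\,(w_\theta')^2$. Thus \eqref{curve} is (C) with $\xi_l=w'_{\theta_l}(p)$ and $y_l=w_{\theta_l}(p)$. Apply Lemma \ref{lottery} with $p_0=s_1$.
\end{proof}

\section{Minimax Theorem and Its Converse}

\subsection{The Necessary and Sufficient Condition}

\begin{theorem}\label{main}
Let $\Theta$ have at least two points. Fix $T$, a principal part $g$ and a scale $\Lambda$. The following are equivalent.
\begin{itemize}
\item[(a)] The pair $(g,\Lambda)$ satisfies \textup{(C)}.
\item[(b)] $\overline V=\underline V$ for every problem that satisfies Assumptions \ref{A1} and \ref{A2} with this $g$ and $\Lambda$.
\end{itemize}
If \textup{(C)} fails, a gap occurs for every prescribed generator $f_\theta(y,z,\bar z,k)$ that satisfies these assumptions, in a problem with $U=[-1,1]$ and a scalar linear state equation.
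\end{theorem}

\begin{proof}
\emph{Step 1 (Sufficiency).} Let $\mathcal J\subset C(\Theta)$ be the convex hull of the functions $\theta\mapsto J_\theta(v)$. Sion's theorem \cite{Sion} applies to a separately continuous bilinear function on a product of two convex sets, one of them compact. Hence
\begin{equation}\label{sion}
\inf_{\varphi\in\mathcal J}\,\max_{Q\in\cQ}\int\varphi\,dQ=\max_{Q\in\cQ}\,\inf_{\varphi\in\mathcal J}\int\varphi\,dQ=\underline V .
\end{equation}
Under (C), Proposition \ref{convex} gives, for each $\varphi\in\mathcal J$ and $\eps>0$, a control with $J_\theta(v)\le\varphi(\theta)+\eps$ on $\Theta$. Therefore $\overline V\le\underline V$.

\emph{Step 2 (A test problem).} Suppose (C) fails for $(\theta_l,\rho_l,\xi_l,y_l)_{l\le N}$, and write $l$ for $\theta_l$. We may assume $N\ge2$, by adding a model with $\xi_l=0$. Normalize the weights so that the numbers $q_l=\rho_l/\Lambda_l'(y_l)$ have sum $1$. Put $\tilde g_l(z)=g_l(z)-\frac12r_l(y_l)|z|^2$. There are $c,C>0$ with
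\begin{equation}\label{coercive}
\sum_l\rho_l\,\tilde g_l(\xi_lz)\ge c|z|^2-C\qquad(z\in\R^m).
\end{equation}
Choose a nonzero vector $(d_l)$ with $\sum q_ld_l=0$. It has entries of both signs.

Let $\delta>0$ be small and put $\tau=\delta^3$. Take $U=[-1,1]$, $h=0$, $x_0=0$ and $dX=\tau^{-1}v\mathbf 1_{[0,\tau]}\,dt$. Then $\eta=X(T)\in[-1,1]$ is $\mathcal G_\tau$-measurable. For $|x|\le1$ define $\phi_l$ and $\Psi_l$ by
\begin{align*}
\Lambda_l(\phi_l(x))&=\Lambda_l(y_l)+\delta\Lambda_l'(y_l)\xi_lx+c\delta^2(1-x^2),\\
\Psi_l(x)&=\delta\big(d_l-\Lambda_l'(y_l)\xi_l\big)x-\Lambda_l(y_l).
\end{align*}
Let $f$ be the prescribed generator, for instance $f=g$. Let $\Phi_l(x)$ be the value at time $T$ of the solution of $\dot y=-f_l(y,0,0,0)$, $y(\tau)=\phi_l(x)$. Extend $\Phi$ and $\Psi$ to bounded continuous functions on $\Theta\times\R$. Let $\cQ$ consist of the priors carried by $\{\theta_1,\dots,\theta_N\}$.

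By uniqueness, $Z_l=0$ and $K_l=0$, and $\bar Z_l=0$ after time $\tau$. In particular $Y_l(\tau)=\phi_l(\eta)$.

\emph{Step 3 (A second-order expansion).} All estimates in this step are on $[0,\tau]$ and are uniform in the control. We have $\phi_l(\eta)=y_l+\delta\xi_l\eta+O(\delta^2)$. Comparison with deterministic solutions, by Lemma \ref{stab}, gives $|Y_l-y_l|\le C\delta$. It\^o's formula for $(Y_l-y_l)^2$ then gives
\[
\E\Big[\int_t^\tau|\bar Z_l|^2ds\Bigm|\mathcal F_t\Big]\le C\delta^2+C\delta\,\E\Big[\int_t^\tau(1+|\bar Z_l|^2)\,ds\Bigm|\mathcal F_t\Big].
\]
So $\|\bar Z_l\|_{\rm BMO}\le C\delta$ for small $\delta$. By the energy inequality, $\|\int_0^\tau|f_l|\,dt\|_2\le C\delta^2$, where $f_l$ is evaluated along the solution.

Write $\eta=\E\eta+\int_0^\tau\zeta\cdot dG$, so that $\E\int_0^\tau|\zeta|^2dt=\operatorname{Var}\eta\le1$. The integral $\int_0^\tau(\bar Z_l-\delta\xi_l\zeta)\cdot dG$ is obtained by centering $\phi_l(\eta)-y_l-\delta\xi_l\eta+\int_0^\tau f_l\,dt$. Hence
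\begin{equation}\label{rankone}
\E\int_0^\tau|\bar Z_l-\delta\xi_l\zeta|^2dt\le C\delta^4 .
\end{equation}
Another application of It\^o's formula gives
\[
\Lambda_l(Y_l(0))=\E\Lambda_l(\phi_l(\eta))+\E\int_0^\tau\big[\Lambda_l'(Y_l)f_l-\tfrac12\Lambda_l''(Y_l)|\bar Z_l|^2\big]dt .
\]
Replace $Y_l$ by $y_l$ in $\Lambda_l'$ and $\Lambda_l''$, and replace $f_l$ by $g_l(\bar Z_l)$. The error is $o(\delta^2)$, by continuity, Assumption \ref{A2} and $\tau=\delta^3$. Next replace $\bar Z_l$ by $\delta\xi_l\zeta$. By the local Lipschitz bound and \eqref{rankone}, the error is at most $C(\sqrt\tau+\delta)\delta^2$. We obtain
\begin{equation}\label{expand}
J_l(v)=\delta d_l\,\E\eta+c\delta^2(1-\E[\eta^2])+\Lambda_l'(y_l)\,\E\int_0^\tau\tilde g_l(\delta\xi_l\zeta)\,dt+o(\delta^2),
\end{equation}
where the integral term is $O(\delta^2)$.

\emph{Step 4 (The gap).} Average \eqref{expand} with the weights $q_l$ and use \eqref{coercive}:
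\[
J(v)\ge c\delta^2\big(1-\E[\eta^2]+\operatorname{Var}\eta\big)+o(\delta^2)=c\delta^2\big(1-(\E\eta)^2\big)+o(\delta^2).
\]
Since $(d_l)$ has both signs, \eqref{expand} also gives $J(v)\ge c'\delta|\E\eta|-C\delta^2$ with $c'>0$. Use the first bound when $|\E\eta|\le\sqrt\delta$ and the second otherwise. This shows that $\overline V\ge c\delta^2+o(\delta^2)$.

The constant controls $\pm1$ have costs $\pm\delta d_l+o(\delta^2)$. For every prior, one of them therefore has Bayes cost at most $o(\delta^2)$, uniformly in the prior. Hence
\begin{equation}\label{gapsize}
\overline V-\underline V\ge c\delta^2+o(\delta^2),
\end{equation}
which is positive for small $\delta$.
\end{proof}

Call $\hat v$ \emph{locally optimal} if there is $p_0>0$ such that $J(v)\ge J(\hat v)$ whenever $v=\hat v$ outside an event of probability at most $p_0$. If $U$ is a bounded subset of a Euclidean space, every local minimizer in $L^2(dt\times d\PP)$ has this property.

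\begin{corollary}
Suppose \textup{(C)} holds.
\begin{itemize}
\item[(a)] A least favourable prior $\overline Q$ exists. A control $\hat v$ is optimal if and only if $\overline Q\in\cQ^{\hat v}$ and $\hat v$ minimizes $\int J_\theta(v)\,\overline Q(d\theta)$.
\item[(b)] Every locally optimal control is optimal.
\item[(c)] If no control is strictly better than $\hat v$ in all models at once, then $\hat v$ is Bayes optimal for some prior on $\Theta$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Existence is part of \eqref{sion}. The equivalence follows from $\overline V=\underline V\le\int J_\theta(\hat v)\,d\overline Q\le J(\hat v)$.

(b) Suppose $J(v)<J(\hat v)$. Mix $\hat v$ with $v$ by Proposition \ref{convex}, giving $v$ a small weight $p$. The robust cost is at most $(1-p)J(\hat v)+pJ(v)+2\eps$, which is below $J(\hat v)$ for small $\eps$.

(c) Apply (a) to the costs $J_\theta(v)-J_\theta(\hat v)$, with all priors allowed. For these costs $\hat v$ is optimal.
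\end{proof}

\subsection{The Index of a Generator}

Suppose now that $g_\theta=g$ and $\Lambda_\theta=\Lambda$ for all $\theta$. The other coefficients, including the rest of the generator, may still depend on $\theta$. Put
\[
a(z)=\frac{g(z)+g(-z)}{|z|^2},\qquad u_\gamma(y)=\frac{e^{\gamma y}-1}{\gamma}\quad(\gamma\ne0),\qquad u_0(y)=y .
\]

\begin{theorem}\label{index}
The limit \eqref{kappa} exists and is finite. If $\Lambda''/\Lambda'\ge\kappa(g)$ on $\R$, then \textup{(C)} holds. The converse is true in each of the following cases.
\begin{itemize}
\item[(a)] $\Theta$ is infinite.
\item[(b)] $\Theta$ has at least two points and $g$ is positively homogeneous of degree two. Here $\kappa(g)=\min_{|z|=1}(g(z)+g(-z))$.
\item[(c)] $\Theta$ has at least two points, $g$ is convex and $\Lambda(y)=y$. Here the condition is equivalent to $\liminf_{|z|\to\infty}a(z)=0$.
\end{itemize}
When the inequality fails in one of these cases, a gap occurs with $\Psi=0$.
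\end{theorem}

\begin{proof}
The function $a$ is bounded on $|z|\ge1$. Also $s\mapsto a(e^sz)$ is Lipschitz on $[0,\infty)$, uniformly in $|z|\ge1$. The function
\[
\mu(\ell)=\liminf_{|z|\to\infty}\int_0^\ell a(e^sz)\,ds
\]
is superadditive, and $|\mu(\ell)|\le C\ell$. Fekete's lemma shows that $\mu(\ell)/\ell$ has a finite limit $\kappa(g)$.

Condition (C) is trivial when all $\xi_l$ vanish. Otherwise normalize so that $\sum\rho_l\xi_l^2=1$, and put $S(z)=2|z|^{-2}\sum\rho_lg(\xi_lz)$. Then
\[
\tfrac12\big(S(z)+S(-z)\big)=\sum_{\xi_l\ne0}\rho_l\xi_l^2\,a(|\xi_l|z).
\]
Replace $z$ by $e^sz$ and average over $s\in[0,\ell]$. The factor $|\xi_l|$ only shifts the interval of integration by $\log|\xi_l|$. Hence $\liminf S\le\mu(\ell)/\ell+O(1/\ell)$. Letting $\ell\to\infty$ gives $\liminf S\le\kappa(g)$, which proves sufficiency.

(a) Take $2n$ models with $\xi_l=\pm e^{j\ell/n}$, $0\le j<n$, and $\rho_l=\xi_l^{-2}/(2n)$. Then $S(z)=n^{-1}\sum_ja(e^{j\ell/n}z)$ is a Riemann sum, so $\liminf S\ge\mu(\ell)/\ell-C\ell/n$. This can be made arbitrarily close to $\kappa(g)$. If $(\Lambda''/\Lambda')(y)<\kappa(g)$ for some $y$, then (C) fails with all $y_l=y$.

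(b) The function $a$ is constant on rays, which gives the formula. Two models with $\xi_l=\pm1$ and $\rho_l=1/2$ give $S=a$, so $\liminf S=\kappa(g)$.

(c) Convexity and $g(0)=0$ give $0\le a(e^{-s}z)\le e^sa(z)$ for $s\ge0$. If $\liminf a=0$, it follows that $\mu(\ell)=0$ for every $\ell$, so $\kappa(g)=0$. If $\liminf a>0$, then $\kappa(g)>0$ and the two models used in (b) violate (C).

In all three cases $\sum\rho_l\xi_l=0$ and the $y_l$ can be taken equal. So we may choose $d_l=\Lambda'(y_l)\xi_l$ in the proof of Theorem \ref{main}. Then $\Psi$ is a common constant, which can be dropped.
\end{proof}

\begin{corollary}\label{gap}
Let all models have principal part $g$.
\begin{itemize}
\item[(a)] With the maximum on the right taken over all priors, the identity
\begin{equation}\label{expdual}
\inf_v\max_{\theta\in\Theta}Y^v_\theta(0)=\max_Q\,\inf_v\ u_\gamma^{-1}\Big(\int_\Theta u_\gamma(Y^v_\theta(0))\,Q(d\theta)\Big)
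\end{equation}
holds for every compact $\Theta$ and every system if and only if $\gamma\ge\kappa(g)$.
\item[(b)] If $\Lambda(y)=y$ and $D=\sup_{\theta,v,v'}|Y_\theta^v(0)-Y_\theta^{v'}(0)|$, then $\overline V-\underline V\le\kappa(g)^+D^2/8$. For each $g$ that is positively homogeneous of degree two, the constant cannot be lowered.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Apply Theorems \ref{main} and \ref{index} with $\Lambda=u_\gamma$ and $\Psi=0$. For necessity, let $\Theta$ be the finite set of models used in the proof of Theorem \ref{index}(a).

(b) We may assume $\kappa=\kappa(g)>0$. Hoeffding's lemma gives $\kappa^{-1}\log\sum s_je^{\kappa y_j}\le\sum s_jy_j+\kappa D^2/8$ when the $y_j$ lie in an interval of length $D$. By Proposition \ref{convex} with $\tilde\Lambda=u_\kappa$, every $\varphi\in\mathcal J$ therefore admits a control with $J_\theta(v)\le\varphi(\theta)+\kappa D^2/8+\eps$. Now use \eqref{sion}.

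For homogeneous $g$, take $f=g$ and the two models in the proof of Theorem \ref{index}(b). Then \eqref{coercive} holds with $c=\kappa/2$, and $D=2\delta+O(\delta^2)$. Sharpness follows from \eqref{gapsize}.
\end{proof}

The number of models matters in general.

\begin{example}
Fix $N\ge1$. Let $\chi\ge0$ be a smooth function on $\R/\mathbb Z$ that is positive exactly on an open arc of length strictly between $1/(N+1)$ and $1/N$. Take $m=1$, $g(z)=\frac12z^2\chi(\log|z|)$ and $\Lambda(y)=y$. The sum on the left of (C) is
\[
\sum_{\xi_l\ne0}\rho_l\xi_l^2\,\chi(\log|z|+\log|\xi_l|).
\]
No $N$ translates of the arc cover the circle, but $N+1$ equally spaced translates do. So this generator produces no gap in any problem with at most $N$ models, and produces one with $N+1$ models.
\end{example}

\subsection{A Global Variational Inequality}

We return to general $g_\theta$ and $\Lambda_\theta$, and do not assume (C) for this pair. Choose $\gamma\in\R$ such that $(g,u_\gamma)$ satisfies (C). The value $\gamma=2L$ always works, since $|g_\theta(z)|\le L(1+|z|)|z|$. For a common principal part, $\gamma=\kappa(g)$ works.

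\begin{theorem}\label{global}
Let $\gamma$ be as above, let $\hat v$ be locally optimal, and put $\hat y_\theta=Y^{\hat v}_\theta(0)$. There is $\overline Q\in\cQ^{\hat v}$ such that, for every control $v$,
\begin{equation}\label{vi}
\int_\Theta\Big[\Pi_\theta(v)-\Pi_\theta(\hat v)+\Lambda_\theta'(\hat y_\theta)\,u_\gamma\big(Y^v_\theta(0)-\hat y_\theta\big)\Big]\,\overline Q(d\theta)\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Denote the bracket by $\mathcal E_\theta(v)$. Fix $v$ and a small $p>0$. Apply Proposition \ref{convex} to $\hat v$ and $v$, with weights $1-p$ and $p$, scale $u_\gamma(\cdot-\hat y_\theta)$ and $\eps=p^2$. The resulting control $v_p$ satisfies
\[
Y_\theta^{v_p}(0)\le\hat y_\theta+p\,u_\gamma(Y^v_\theta(0)-\hat y_\theta)+O(p^2).
\]
Hence $J_\theta(v_p)\le J_\theta(\hat v)+p\,\mathcal E_\theta(v)+o(p)$, uniformly in $\theta$. Take $Q_p\in\cQ^{v_p}$. Local optimality gives
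\[
0\le J(\hat v)-\int J_\theta(\hat v)\,dQ_p\le p\int\mathcal E_\theta(v)\,dQ_p+o(p).
\]
Any weak limit point $Q$ of $Q_p$ as $p\downarrow0$ thus lies in $\cQ^{\hat v}$ and satisfies $\int\mathcal E_\theta(v)\,dQ\ge0$. Therefore
\[
\inf_v\max_{Q\in\cQ^{\hat v}}\int\mathcal E_\theta(v)\,dQ\ge0 .
\]
Now $\mathcal E_\theta$ is itself a cost of our form, with a scale satisfying $\tilde\Lambda''/\tilde\Lambda'=\gamma$. The set $\cQ^{\hat v}$ is nonempty, convex and compact. By Step 1 of the proof of Theorem \ref{main}, the infimum and the maximum can be exchanged.
\end{proof}

The linearization of \eqref{vi} at $\hat v$ has the form of the variational inequality from which \cite{HWX} derives its maximum principle. Inequality \eqref{vi} itself compares $\hat v$ with all controls. In Example \ref{ex} it holds with $\gamma=1$, with equality for every $v$.

\subsection{Risk Sets for a Scalar Observation}

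We next identify what replaces convexity. Let $m=1$, as in \cite{HWX}, let $\Theta=\{1,\dots,N\}$, and let
\begin{equation}\label{twosided}
g_\theta(z)=\tfrac12\gamma_\theta^{\rm up}(z^+)^2+\tfrac12\gamma_\theta^{\rm down}(z^-)^2
\end{equation}
with arbitrary real coefficients. The \emph{risk set} of a system is the closure of
\[
\{y\in\R^N:\ \text{some control $v$ has }Y_\theta^v(0)\le y_\theta\text{ for all }\theta\}.
\]
Define an operation on $\R^N$ by
\[
(y\star y')_\theta=u_\gamma^{-1}\Big(\frac{u_\gamma(y_\theta)+u_\gamma(y'_\theta)}2\Big),\qquad
\gamma=\begin{cases}\gamma_\theta^{\rm up},&y'_\theta\ge y_\theta,\\ \gamma_\theta^{\rm down},&y'_\theta<y_\theta.\end{cases}
\]
It is continuous and increasing in both arguments. Each coordinate of $y\star y'$ lies between those of $y$ and $y'$.

\begin{theorem}\label{sets}
A set $\mathcal S\subset\R^N$ is the risk set of a system satisfying Assumptions \ref{A1} and \ref{A2} with principal part \eqref{twosided} if and only if both of the following hold:
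\begin{itemize}
\item[(a)] $\mathcal S=\mathcal K_0+[0,\infty)^N$ for a nonempty compact set $\mathcal K_0$;
\item[(b)] $y\star y'\in\mathcal S$ for all $y,y'\in\mathcal S$.
\end{itemize}
\end{theorem}

\begin{proof}
Join $y$ to $y'$ by the arc $w:[0,1]\to\R^N$ on which each $u_\gamma(w_\theta(p))$ is affine in $p$, with $\gamma$ chosen as in $y\star y'$. Each $w_\theta$ is monotone, and $w(p)\star w(p')=w((p+p')/2)$ for $p<p'$. Moreover,
\begin{equation}\label{arc}
\tfrac12w_\theta''(p)z^2+g_\theta(w_\theta'(p)z)=0\qquad(z>0).
\end{equation}

\emph{Step 1 (Necessity).} Property (a) holds because $Y^v(0)$ is uniformly bounded. By \eqref{arc}, the arc joining two attained vectors satisfies \eqref{curve}. Lemma \ref{lottery} puts its midpoint $w(1/2)$ in the risk set. Monotonicity and continuity of $\star$ give (b).

\emph{Step 2 (A realizing system).} Assume (a) and (b). Let $\mathcal K$ be the intersection of $\mathcal S$ with a closed cube containing $\mathcal K_0$. It is compact and stable under $\star$, and $\mathcal S=\mathcal K+[0,\infty)^N$. Taking repeated midpoints shows that $\mathcal K$ contains the arc between any two of its points. This arc stays in the box spanned by its ends, so $\mathcal K$ is connected and locally connected. By the Hahn--Mazurkiewicz theorem, there is a continuous surjection $\Phi:[-1,1]\to\mathcal K$. Extend it by constants to $\R$.

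Take this terminal function, $f=g$, $U=[-1,1]$ and $X(t)=T^{-1}\int_0^tv\,ds$. Constant controls attain every point of $\mathcal K$. It remains to show that $Y^v(0)\in\mathcal K$ for every control $v$.

\emph{Step 3 (Reduction to coin tosses).} Let $\tau_0=0$, and let $\tau_{j+1}$ be the first time after $\tau_j$ at which $|G-G(\tau_j)|=\delta$. Put $n=\lfloor(T-\sqrt\delta)/\delta^2\rfloor$. The increments of $\tau_j$ are independent, with mean $\delta^2$ and variance $O(\delta^4)$. So, as $\delta\downarrow0$, we have $\PP(\tau_n\le T)\to1$, and $\max_{j\le n}|\tau_j-j\delta^2|\to0$ in probability.

Each $G(t)$, $t\le T$, is therefore a limit in probability of functions of the walk $(G(\tau_j))_{j\le n}$. The same is then true of every $\mathcal G_T$-measurable variable. Choose such functions $\eta_\delta\in[-1,1]$ converging to $X^v(T)$.

Label the leaves of the binary tree of the walk by $\Phi(\eta_\delta)$. Label every other node by $y\star y'$, where $y$ and $y'$ label its down and up successors. All labels lie in $\mathcal K$. For $j<n$ and $\tau_j\le t\le\tau_{j+1}$ put
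\[
Y'(t)=w\Big(\frac12+\frac{G(t)-G(\tau_j)}{2\delta}\Big),
\]
where $w$ is the arc from the down successor to the up successor of the current node. Keep $Y'$ constant after $\tau_n$.

By \eqref{arc} and It\^o's formula, $Y'_\theta$ solves the BSDE with generator $g_\theta$. It is bounded uniformly in $\delta$, so Lemma \ref{wp} gives a uniform BMO bound. Also $Y'(T)\to\Phi(X^v(T))$ in probability. Lemma \ref{stab} now gives $Y'(0)\to Y^v(0)$. Since $Y'(0)\in\mathcal K$, the proof is complete.
\end{proof}

\section{A Risk-minimizing Problem with Constrained Hedging}

Let $\Theta=\{1,2\}$ describe a bull and a bear market, and allow all priors. The returns of $m$ liquid assets are $G$, with constant drift $\mu_\theta$ in market $\theta$. A firm chooses an investment policy $v$, which may involve indivisible projects or other nonconvex decisions. It incurs the bounded liability $\Phi_\theta(X(T),\alpha(T))$.

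Within each model, the liability is valued after hedging, with positions restricted to a closed convex cone $\mathcal C\subset\R^m$. We take $\Psi=0$, $\Lambda(y)=y$ and
\[
f_\theta(z,\bar z,k)=\frac{\gamma_0}2\dist^2\Big(\bar z+\frac{\mu_\theta}{\gamma_0},\mathcal C\Big)-\frac{|\mu_\theta|^2}{2\gamma_0}+\frac{\gamma_0}2|z|^2+\psi(k).
\]
Here $\gamma_0>0$, and $\psi$ is any charge for regime risk allowed by Assumption \ref{A1}(ii). Without regime switching, this is the exponential utility generator of Hu, Imkeller and M\"uller \cite{HIM}, written under the reference probability.

The principal part is $g(\bar z)=\frac{\gamma_0}2\dist^2(\bar z,\mathcal C)$. It is positively homogeneous of degree two, so
\[
\kappa(g)=\frac{\gamma_0}2\min_{|z|=1}\big(\dist^2(z,\mathcal C)+\dist^2(-z,\mathcal C)\big).
\]
This vanishes exactly when $\mathcal C$ contains a line. For $\mathcal C=[0,\infty)^m$ it equals $\gamma_0/2$, because the two squared distances add up to $|z|^2$. Theorems \ref{main} and \ref{index}(b) and Corollary \ref{gap} give the following.

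\begin{corollary}
The identity $\overline V=\underline V$ holds for all such investment problems satisfying Assumption \ref{A1} if and only if some nonzero hedging portfolio can be held both long and short.

If $\mathcal C=[0,\infty)^m$, so that short sales are banned, then \eqref{expdual} holds for all these problems if and only if $\gamma\ge\gamma_0/2$. In particular,
\[
\overline V=\max_{0\le s\le1}\,\inf_v\ \frac2{\gamma_0}\log\Big(s\,e^{\gamma_0Y^v_1(0)/2}+(1-s)\,e^{\gamma_0Y^v_2(0)/2}\Big),
\qquad \overline V-\underline V\le\frac{\gamma_0D^2}{16}.
\]
\end{corollary}

\section{Conclusions}

For the systems considered here, Condition (C) decides whether every robust problem reduces to a Bayesian one. Besides $\Lambda$, it involves only the response of the generator, at the initial point, to large exposures to the observed noise. Aversion to hidden noise and to regime jumps plays no part. When the condition fails, optimal controls remain Bayesian after an exponential change of scale.

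We have not addressed the existence of optimal controls, unbounded terminal data, or principal parts that depend on the control. The description of all risk sets is proved only for a scalar observation, finitely many models and principal parts of the form \eqref{twosided}.

\end{document}
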